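# Near-Optimal Communication Complexity for Distributed SGD in Every Dimension and at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many bits $M$ nodes must exchange to minimize a smooth convex function on $\mathbb R^d$ with a linear speedup, when each node computes $T$ stochastic gradients of bounded variance. The answer is $\tilde\Theta(Md)$, the cost of averaging the nodes' vectors once. The bound counts every broadcast, holds in every dimension and for any number of nodes, does not depend on the condition number, and depends on $T$ only through logarithms. By comparison, methods that synchronize whole vectors need about $(MT)^{1/4}$ synchronizations in high dimension. In our method the nodes take many local steps between messages, using independent samples, and yet their iterates remain exactly equal. The result is information-theoretic: the method is efficient in gradients and bits, but not in arithmetic.

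## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1}$$

where $f$ is smooth and convex, and each of $M$ nodes has time to compute $T$ stochastic gradients of $f$. A single node can reach error of order $1/\sqrt T$. With unlimited communication the nodes can reach $1/\sqrt{MT}$, which is called a *linear speedup*. We ask how much communication this speedup requires.

**Minibatch SGD.** If the nodes average their gradients before each step of an accelerated method [18], then $O((MT)^{1/4})$ synchronizations suffice. Each one costs every node a vector in $\mathbb R^d$.

**Local SGD.** Alternatively, the nodes can run SGD separately and occasionally average their iterates. Khaled, Mishchenko and Richtárik [17] observed that the nodes drift apart at a rate governed only by the variance of the gradients. They deduced that $\tilde O(M)$ synchronizations suffice for strongly convex $f$, however long the run is. This count hides a factor of the condition number $\kappa$, and for merely convex $f$ it becomes $M^{3/2}T^{1/2}$. Some growth with $T$ is unavoidable: in high dimension, every method needs $\tilde\Omega((MT)^{1/4})$ rounds [24].

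That lower bound says nothing about the size of the messages. Can the total *volume* of communication be essentially independent of both the horizon and the conditioning?

**Silent SGD.** We show that it can, using Algorithm 1. A *dyadic interval* of level $j$ is a set $\{k2^j+1,\dots,(k+1)2^j\}\subseteq\{1,\dots,n\}$. If $I$ is the right half of a dyadic interval, then $I^-$ denotes the left half. We write $\mathcal N(v)$ for the Gaussian law with mean $v$ and identity covariance.

> **Algorithm 1** Silent SGD
>
> **Input:** $n=2^J$, batch size $b$, weights $\gamma_0,\dots,\gamma_J$, temperature $\tau$. Put $s_j=\sqrt{\tau\gamma_j}$ and $\Gamma_j=\sum_{i>j}\gamma_i$.
>
> 1. Set $x_0=s_J\zeta_0$, where $\zeta_0\sim\mathcal N(0)$ is shared by all nodes.
> 2. **For** $t=1,\dots,n$:
>    - For each dyadic interval $I$ that starts at $t$, all nodes obtain the same $Y_I\sim\mathcal N(\bar v_I)$. Here $\bar v_I=0$ unless $I$ is a right half. For a right half of level $j$, $\bar v_I$ is an estimate of
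>      $$w_I=-\frac{\Gamma_j}{s_j}\sum_{i\in I^-}\nabla f(x_i).$$
>    - Set $y_t=\sum_{I\ni t}s_{\mathrm{level}(I)}Y_I$ and $x_t=\dfrac{t\,x_{t-1}+y_t}{t+1}$.
>    - Node $m$ stores the average $g_t^m$ of $b$ stochastic gradients at $x_t$.
> 3. **Output** $x_n$.

Gradients reach the iterates only through the Gaussian vectors $Y_I$. We prove that the method tolerates a very large amount of this Gaussian noise. On a short interval the noise is so large that each node can usually work out $Y_I$ alone, from shared randomness and its own samples.

## 2 Contributions

Table 1 compares our result with the known bounds on communication volume.

| Bounded variance suffices | $f$ strongly convex | $f$ convex | Method |
|:-:|:-:|:-:|:--|
| ✗ | $d\sqrt{\kappa MT}$ | – | Local SGD, Stich [23] |
| ✓ | $d\kappa M$ | $dM^{3/2}T^{1/2}$ | Local SGD, Khaled et al. [17] |
| ✓ | $d\sqrt\kappa$ | $d(MT)^{1/4}$ | Accelerated minibatch SGD [18, 24] |
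| ✗ | – | $d^2$ | Cutting planes, Salgia et al. [22] |
| ✗ | – | $dM$ | Local MixVR, Dahan et al. [7] |
| ✓ | $d$ | $d$ | **This work** |
| | $d$ | $d$ | Lower bound, [3] and Theorem 2 |

*Table 1: Average number of bits sent per node to obtain a linear speedup, up to logarithmic factors. Smoothness, noise level and initial distance are treated as constants.*

The two earlier horizon-free bounds for convex $f$ use different assumptions. Local MixVR needs smooth convex sample losses and evaluates two gradients on each sample. Salgia et al. work in a client–server model with other noise assumptions, for which they also give an $\Omega(d^2)$ lower bound. Our setting differs in that every participant samples the same objective, and we use this heavily.

Gradient compression with error feedback shortens the messages. However, the known guarantees increase the number of rounds at least in proportion to the compression ratio [10]. Existing lower bounds for compression restrict the compressors [12] or quantize each gradient separately [21], so they do not apply to our protocol.

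### 2.1 Setting and Contributions

**Assumption 1.** The function $f$ is $L$-smooth and $\mu$-strongly convex with $\mu\ge0$, and it has a minimizer $x_*$. The starting point is the origin. When $\mu>0$ we write $\kappa=L/\mu$.

**Assumption 2.** A query at $x$ returns $g(x,\xi)$, where $g$ is measurable and the seeds $\xi$ of all queries are i.i.d. For every $x$,
$$\mathbb E\,g(x,\xi)=\nabla f(x),\qquad \mathbb E\|g(x,\xi)-\nabla f(x)\|^2\le\sigma^2 .$$

**Communication model.** There are $T$ time steps, and each node makes at most one query per step. Between steps the nodes take turns in cyclic order. In its turn a node either broadcasts a message or stays silent, and a full cycle of silence ends the exchange. A message is charged for a prefix-free encoding of its content, its sender and its time step. The nodes share a source of randomness, and local computation is unrestricted.

A protocol has *error $\varepsilon$ and cost $\beta$ with confidence $1-\delta$* if every instance has an event $\mathcal G$ with $\Pr(\mathcal G)\ge1-\delta$ on which the protocol ends within $T$ steps, and
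$$\mathbb E\big[(f(\hat x)-f(x_*))\mathbf 1_{\mathcal G}\big]\le\varepsilon,\qquad \mathbb E\big[(\text{total bits sent by all nodes})\,\mathbf 1_{\mathcal G}\big]\le\beta .$$
Here $\hat x$ is the output of node 1.

For $\|x_*\|\le B$, our contributions are the following.

1. For convex $f$ we obtain error $O(\sigma B/\sqrt{MT})+\tilde O(LB^2/T)$ at cost $\tilde O(Md)$, for all $d$, $M$ and $T$. The leading term has no logarithmic factor.
2. For strongly convex $f$ we obtain squared distance $O(\sigma^2/(\mu^2MT)+B^2/T^2)$ at cost $\tilde O(Md)$, once $T\ge\tilde\Omega(\kappa)$. The cost does not depend on $\kappa$.
3. In the noise-dominated regime, the best error at cost $\beta$ is $\tilde\Theta\big(\sigma B/\sqrt{T\min\{M,1+\beta/d\}}\big)$.

**Origin of the tools.** The averaging in Algorithm 1 is Cutkosky's anytime online-to-batch conversion [6]. Noisy dyadic sums come from private counting [9], and the two were combined for smooth private learning in [25]. The volume argument in Lemma 1 is the one behind Jarzynski's identity [16].

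Our sampler uses the Poisson representation of [19, 20], hashing as in [4], and the Poisson estimator of an exponential [2]. Related rejection samplers with stochastic gradients appear in [5]. Using a node's own gradient as side information appears in [8]. Getting equal outputs from independent samples is the subject of replicability [15], where adaptive sample sizes are known to reduce the overhead from quadratic to linear [13]. The lower bound adapts known arguments for mean estimation [1, 3].

## 3 Convergence Theory

Fix $\delta\in(0,1/2]$ and $B>0$. Let $\Lambda=\lceil C_0\log(MdT/\delta)\rceil$, where $C_0$ is a large absolute constant. Let $n=2^J$ be the largest power of two not exceeding $T/\Lambda^3$. We assume $n\ge2$, since otherwise the origin already satisfies Theorem 1. Set

$$b=\Big\lfloor\frac T{2n}\Big\rfloor,\qquad \gamma=\min\Big\{\frac1{3L},\frac{B\sqrt{MT}}{n\sigma}\Big\},\qquad \tau=\frac{B^2}{\gamma d\Lambda},\qquad \theta_j=\frac{Md\,2^j}{n}. \tag{2}$$

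Level $j$ is *short* if $\theta_j<\Lambda^{-13}$ and *long* otherwise. Let $j_0<J$ be the smallest long level. We take $\gamma_j=\gamma$ for $j\in\{j_0,J\}$ and $\gamma_j=\gamma/\Lambda$ for all other $j$. Since $J\le\Lambda$, we have $\sum_j\gamma_j\le3\gamma$.

We first analyze an *ideal run* of Algorithm 1. In it, $Y_I=\bar v_I+\zeta_I$, where the $\zeta_I\sim\mathcal N(0)$ are independent of each other, of $\zeta_0$ and of all seeds. For a right half $I$ of level $j$,

$$\bar v_I=-\frac{\Gamma_j}{s_j}\sum_{i\in I^-}\frac1M\sum_{m=1}^M g_i^m\quad(j\text{ long}),\qquad\qquad \bar v_I=w_I+e_I\quad(j\text{ short}). \tag{3}$$

The error $e_I$ may be any square-integrable function of the earlier iterates and of auxiliary seeds reserved for $I$. We put $e_I=0$ for all other intervals.

**Lemma 1.** Under Assumptions 1 and 2, the ideal run satisfies

$$\mathbb E[f(x_n)-f(x_*)]\le\frac1n\Big(\frac{\|x_*\|^2+B^2}{\gamma}+\frac{5\gamma n\sigma^2}{Mb}+\tau\sum_I\mathbb E\|e_I\|^2\Big). \tag{4}$$

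A standard regret bound would charge about $\tau d$ for each of the $2n-1$ Gaussian vectors. We show that together they cost only $O(\tau d\log n)$, because the dynamics preserve volume.

The next lemma shows how the nodes obtain $Y_I$. Each node has estimates of the mean at several accuracies, and it pays queries only for those it looks up. We call node 1 the *leader*.

**Lemma 2.** Let $0<\eta\le\Lambda^{-2}$ and $r_k=\max\{2^{-k}\Lambda^{-2},\eta\}$. Let $K$ be the first index with $r_K=\eta$, and suppose $K\le\Lambda$. Suppose node $m$ can look up fixed vectors $u_0^m,\dots,u_K^m$ and $v^m$ such that, for some $w$,

$$\|u_k^m-w\|\le r_k\ \text{ for all }k,m,\qquad \frac1M\sum_{m=1}^M\|v^m-w\|^2\le\eta^2. \tag{5}$$

There is a protocol, called Draw, with the following properties.

1. It can be coupled with $Y\sim\mathcal N(\frac1M\sum_mv^m)$ so that all nodes output $Y$, outside a failure event of probability at most $e^{-\Lambda/3}$.
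2. Outside the failure event, its messages have $O(\Lambda)$ bits and their expected number is $O(\Lambda^2\eta)$.
3. With probability $6\Lambda\eta$, every node starts by looking up all its vectors. Otherwise no $v^m$ is looked up, and the leader looks up $u_k^1$ with probability at most $4\Lambda r_k$ for each $k\ge1$. Outside the failure event, node $m$ looks up $u_k^m$ only if the leader looks up $u_k^1$.

An estimate of accuracy $r$ costs about $1/r^2$ queries, but it is needed only with probability about $r$. So speaking with probability $\eta$ costs about $1/\eta$ queries on average, instead of $1/\eta^2$. This saving is what removes the dependence on the horizon.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. For all $d,M,T\ge1$ there is a protocol that, with confidence $1-\delta$, has error and cost

$$\varepsilon\le C\Big(1+\frac{\|x_*\|^2}{B^2}\Big)\Big(\frac{\sigma B}{\sqrt{MT}}+\frac{LB^2\Lambda^3}{T}\Big),\qquad \beta\le C\,Md\,\Lambda^{19}, \tag{6}$$

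where $C$ is an absolute constant. On the event $\mathcal G$, all nodes have the same iterates and the same output.

For constant $L$, $\sigma$ and $B$, the first term of the error dominates when $M\le T/\Lambda^6$. Up to logarithms, this is the range in which fully synchronous SGD has a linear speedup.

**Corollary 1.** Suppose also that $\mu>0$, $\|x_*\|\le B$ and $T\ge C'\kappa\Lambda^4$ for a large absolute constant $C'$. Then restarting the protocol gives, with confidence $1-\delta$ and at cost $O(Md\Lambda^{20})$,

$$\mathbb E\big[\|\hat x-x_*\|^2\mathbf 1_{\mathcal G}\big]\le O\Big(\frac{\sigma^2}{\mu^2MT}\Big)+\frac{B^2}{T^2}. \tag{7}$$

This is the accuracy that [17] obtains with $\tilde O(\kappa M)$ synchronizations. The cost in Theorem 1 cannot be improved by more than its logarithmic factor.

**Theorem 2.** Suppose a protocol has error $\varepsilon$ and cost $\beta$, with confidence $199/200$, on all instances that satisfy Assumptions 1 and 2 and $\|x_*\|\le B$. Put $M_\beta=\min\{M,1+\beta/d\}$. Then

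$$\varepsilon\ge\frac1{40}\min\Big\{LB^2,\ \frac{\sigma B}{20\sqrt{M_\beta T}}\Big\}. \tag{8}$$

**Corollary 2.** Let $\delta=1/200$ and $\Lambda^3LB\sqrt{M/T}\le\sigma\le LB\sqrt T$. Then the optimal error at cost $\beta$ is $\tilde\Theta(\sigma B/\sqrt{M_\beta T})$.

For the upper bound, apply Theorem 1 to $\min\{M,\lfloor\beta/(Cd\Lambda^{19})\rfloor\}$ nodes. If this number is zero, run SGD on node 1 alone.

## 4 Limitations

Draw searches a Poisson process in $\mathbb R^d$, and we do not know a polynomial-time substitute. The power of $\Lambda$ is large and has not been optimized, and the term $LB^2/T$ is not accelerated. The protocol sends many short messages, as [24] shows it must in high dimension, so it saves bandwidth and not latency.

We also count each broadcast once. If downloads are counted as well, each node receives $\tilde O(Md)$ bits. This is the volume of $\tilde O(M)$ synchronizations, still independent of $\kappa$ and polylogarithmic in $T$.

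# Supplementary Material

## A Basic Facts and Notation

Constants in $O(\cdot)$ are absolute and do not depend on $C_0$. We write $F=f-f(x_*)$. Smoothness and convexity give

$$F(x)\le\langle\nabla f(x),x-x_*\rangle-\frac1{2L}\|\nabla f(x)\|^2. \tag{9}$$

Let $X$ be either Poisson with mean at most $a$, or a sum of adapted $[0,1]$-valued variables whose conditional means sum to at most $a$. Then $\mathbb Ee^X\le e^{2a}$, so

$$\Pr(X>x)\le e^{2a-x}. \tag{10}$$

A Poisson variable with mean $a$ is below $a/2$ with probability at most $e^{-a/8}$. A $\rho$-Lipschitz function of a standard Gaussian vector is sub-Gaussian with variance proxy $\rho^2$.

**Proposition 1.** Let $X$ have a positive density $p$, let $\Phi$ preserve Lebesgue measure, and let $q$ be a probability density. Then $\mathbb E\log q(\Phi(X))\le\mathbb E\log p(X)$, provided both sides are finite.

*Proof.* We have $\mathbb E[q(\Phi(X))/p(X)]=\int q\circ\Phi=1$. Apply Jensen's inequality. ∎

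## B Proof of Lemma 1

Write $h_t=\nabla f(x_t)$ and $\omega_t=\frac1M\sum_mg_t^m-h_t$. Given the past, $\omega_t$ has mean zero and second moment at most $\bar\sigma^2=\sigma^2/(Mb)$.

**Step 1: lifting.** We define two vectors $a_t$ and $c_t$, each with one real coordinate per dyadic interval. Both vanish on intervals that do not contain $t$. On the interval of level $j$ that contains $t$,

$$a_t=\sqrt{\gamma_j},\qquad c_t=\begin{cases}\sqrt{\gamma_j},&j>j_0,\\ -\Gamma_{j_0}/\sqrt\gamma,&j=j_0,\\ 0,&j<j_0.\end{cases}$$

Since $\Gamma_{j_0}\le2\gamma$, we have $\|a_t\|^2\le3\gamma$, $\|c_t\|^2\le6\gamma$ and $\langle a_t,c_t\rangle=0$.

As $I$ ranges over the right halves containing $t$, the sets $I^-$ partition $\{1,\dots,t-1\}$. Suppose $t\in I$ and $i\in I^-$, where $I$ has level $j$. Then $i$ and $t$ share exactly the intervals of level above $j$. Hence

$$\langle a_i,a_t\rangle=\Gamma_j,\qquad\langle c_i,a_t\rangle=\Gamma_j\,\mathbf 1\{j\ge j_0\}. \tag{11}$$

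Let $z_0$ be the matrix with one row $\sqrt\tau(\zeta_I+e_I)$ for each interval $I$, and define

$$z_t=z_{t-1}-a_th_t^\top-c_t\omega_t^\top. \tag{12}$$

Comparing (3) with (11) gives $y_t=z_{t-1}^\top a_t$.

Let $z_*$ have the row $x_*/\sqrt\gamma$ at the interval $\{1,\dots,n\}$ and zeros elsewhere. Then $z_*^\top a_t=x_*$ for all $t$. Matrix norms below are Frobenius norms.

**Step 2: energy.** By convexity, $F(x_t)-F(x_{t-1})\le\langle h_t,x_t-x_{t-1}\rangle$. Adding $t$ times this inequality to (9) gives

$$(t+1)F(x_t)-tF(x_{t-1})\le\langle h_t,y_t-x_*\rangle-\frac1{2L}\|h_t\|^2 .$$

Now expand the square in (12). The vector $(z_{t-1}-z_*)^\top c_t$ is determined before $\omega_t$ is sampled, so its inner product with $\omega_t$ has mean zero. Therefore

$$\tfrac12\mathbb E\|z_t-z_*\|^2\le\tfrac12\mathbb E\|z_{t-1}-z_*\|^2-\mathbb E\langle h_t,y_t-x_*\rangle+\tfrac{3\gamma}2\mathbb E\|h_t\|^2+3\gamma\bar\sigma^2 .$$

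We add the two inequalities, use $\gamma\le1/(3L)$, and sum over $t$. Each $\zeta_I$ is independent of $e_I$, so

$$(t+1)\mathbb EF(x_t)+\tfrac12\mathbb E\|z_t-z_*\|^2\le\mathcal E+\tfrac12(2n-1)d\tau, \tag{13}$$

where

$$\mathcal E=\mathbb EF(x_0)+\frac{\|x_*\|^2}{2\gamma}+\frac\tau2\sum_I\mathbb E\|e_I\|^2+3\gamma n\bar\sigma^2 .$$

Put $A=\mathcal E+nd\tau$ and $S_t=(t+1)x_t=x_0+y_1+\dots+y_t$. We have $\|y_t-x_*\|^2\le3\gamma\|z_{t-1}-z_*\|^2$, so (13) gives $\mathbb E\|y_t\|^2\le2\|x_*\|^2+12\gamma A\le16\gamma A$. Also $\mathbb E\|x_0\|^2=d\tau\gamma\le\gamma A$. Hence

$$\mathbb E\|S_n\|^2\le16(n+1)^2\gamma A. \tag{14}$$

**Step 3: volume.** Fix all seeds. The map from $(x_0,(\sqrt\tau\zeta_I)_I)$ to $(S_0,z_0)$ shifts each row by a function of $x_0$ and of rows generated earlier. By Fubini's theorem, it preserves Lebesgue measure.

Iteration $t$ consists of two shears. First, $S$ is shifted by $z^\top a_t$, which depends only on $z$. Then $z$ is shifted as in (12), by a matrix that depends only on $S$. So the whole map to $(S_n,z_n-z_*)$ preserves Lebesgue measure.

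Apply Proposition 1 with the following Gaussian density $q$: variance $\rho^2=16(n+1)^3\gamma\tau$ in the coordinates of $S$, and variance $\tau$ in those of $z$. Averaging over the seeds gives

$$\tfrac12\mathbb E\|z_n-z_*\|^2+\frac{\tau\,\mathbb E\|S_n\|^2}{2\rho^2}\ \ge\ \tfrac12(2n-1)d\tau+\frac{d\tau}2-\frac{d\tau}2\log\frac{\rho^2}{\gamma\tau}.$$

By (14), the second term on the left is at most $(\mathcal E+d\tau)/2$. The logarithm is at most $\Lambda$. Substituting into (13) with $t=n$, the terms $\frac12(2n-1)d\tau$ cancel, and

$$(n+1)\mathbb EF(x_n)\le\tfrac32\mathcal E+\tfrac12d\tau\Lambda=\tfrac32\mathcal E+\frac{B^2}{2\gamma}.$$

Finally, $\mathbb EF(x_0)\le\frac L2(\|x_*\|^2+d\tau\gamma)\le(\|x_*\|^2+B^2)/(6\gamma)$. This gives (4). ∎

## C Two More Lemmas

Let $\{(p_i,t_i)\}$ be a Poisson process on $\mathbb R^d\times(0,\infty)$ with Lebesgue intensity. For $v\in\mathbb R^d$, the *$v$-score* of point $i$ is $\log t_i+\frac12\|p_i-v\|^2$. Let $W(v)$ be the location $p_i$ of the point with the smallest score. Let $\operatorname{gap}(v)$ be the difference between the two smallest scores.

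**Lemma 3.**

(a) For fixed $v$, the locations of the best two points each have law $\mathcal N(v)$, and $\Pr(\operatorname{gap}(v)\le x)\le x$. The expected number of points with score within $1$ of the minimum is $e$.

(b) Let $v$ and $v'$ be fixed, with $\|v-v'\|\le2r$ and $r\le\Lambda^{-2}$. With probability at least $1-8e^{-\Lambda}$, the $v$-score of $W(v')$ is within $\Lambda r$ of the minimum, and $|\operatorname{gap}(v)-\operatorname{gap}(v')|\le\Lambda r$.

*Proof.* (a) Let $\varphi$ be the density of $\mathcal N(v)$. By the mapping theorem, the values $t_i/\varphi(p_i)$ form a unit-rate Poisson process $E_1<E_2<\cdots$, and their locations are independent $\mathcal N(v)$ marks. The scores equal $\log E_k$ plus a constant. The ratio $E_1/E_2$ is uniform on $[0,1]$, so the gap is a standard exponential variable. The expected number of points in $[E_1,eE_1]$ is $1+(e-1)\mathbb EE_1=e$.

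(b) The two scores of a point at $p$ differ by $D(p)=\frac12\|p-v\|^2-\frac12\|p-v'\|^2$. Under either $\mathcal N(v)$ or $\mathcal N(v')$, the variable $D$ is Gaussian with $|\mathbb ED|\le2r^2$ and standard deviation at most $2r$. So, except with probability $2e^{-\Lambda}$,
$$|D|\le2r^2+2r\sqrt{2\Lambda}\le\Lambda r/2 .$$
Apply this to the best two points for $v$ and the best two for $v'$. Then the smallest scores differ by at most $\Lambda r/2$, and so do the second smallest. Both claims follow. ∎

**Lemma 4.** Suppose each node can generate independent unbiased estimates of $w$ with variance at most $\nu^2$.

(a) From $O(\Lambda(1+\nu^2/r^2))$ estimates, a node can compute $u$ with $\Pr(\|u-w\|>r)\le e^{-\Lambda}$.

(b) From $O(\Lambda(1+\Lambda^2\nu^2/\eta^2))$ estimates, each node $m$ can compute a vector $v^m$ with the following property. There is an event $\mathcal A$ of probability at least $1-(M+1)e^{-\Lambda}$ on which $\frac1M\sum_m\|v^m-w\|^2\le\eta^2$, and

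$$\mathbb E\Big[\Big\|\frac1M\sum_mv^m-w\Big\|^2\mathbf 1_{\mathcal A}\Big]\le\frac{5\eta^2}{\Lambda^2M}.$$

*Proof.* (a) This is the median trick; see [14]. Form $8\Lambda$ independent averages, each with variance at most $r^2/36$. Each is within $r/3$ of $w$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-\Lambda}$. Output any average that has more than half of the averages within distance $2r/3$.

(b) Put $\epsilon=\eta/\Lambda$. Node $m$ computes $u^m$ by (a) with $r=\epsilon$. It also computes an independent average $w+X^m$ with $\mathbb EX^m=0$ and $\mathbb E\|X^m\|^2\le\epsilon^2$. It sets $v^m=w+X^m$ if this point is within $2\sqrt M\epsilon$ of $u^m$, and $v^m=u^m$ otherwise.

Condition on values of $u^1,\dots,u^M$ that are all within $\epsilon$ of $w$. A replacement occurs only if $\|X^m\|>\sqrt M\epsilon$. Hence

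$$\|v^m-w\|\le\min\{\|X^m\|,3\sqrt M\epsilon\},\qquad\|\mathbb Ev^m-w\|\le2\,\mathbb E\big[\|X^m\|\mathbf 1\{\|X^m\|>\sqrt M\epsilon\}\big]\le\frac{2\epsilon}{\sqrt M}.$$

By independence, the average of the $v^m$ has mean squared error at most $5\epsilon^2/M$.

The variables $\|v^m-w\|^2/(9M\epsilon^2)$ lie in $[0,1]$, and their means sum to at most $1/9$. By (10), their sum is at most $2\Lambda$ except with probability $e^{-\Lambda}$. In that case $\frac1M\sum_m\|v^m-w\|^2\le18\Lambda\epsilon^2\le\eta^2$. Let $\mathcal A$ be the event that this bound holds and all the $u^m$ are accurate. ∎

## D Proof of Lemma 2

Write $u=u_K^1$ and $\bar v=\frac1M\sum_mv^m$. Draw repeats the trial below until a proposal is accepted. Each trial uses fresh shared randomness: a Poisson process whose points carry independent $2\Lambda$-bit labels, a uniform $U\in[0,1]$, and a uniform $U'\in[-\frac12,\frac12]$. The trial is *tested* if $U>1-6\Lambda\eta$. In a tested trial, every node first looks up all its vectors.

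**Proposal.** Each node goes through the stages $k=0,\dots,K$.

- The leader stops at the first $k$ with $\operatorname{gap}(u_k^1)>2\Lambda r_k$ and adopts $W(u_k^1)$. If there is no such $k$, it adopts $W(u)$ and broadcasts the label of that point.
- A node $m\ne1$ stops at the first $k$ with $\operatorname{gap}(u_k^m)>\Lambda r_k$ and adopts $W(u_k^m)$. If there is no such $k$, it waits for the label. It then adopts the point with that label among those whose $u_K^m$-score is within $1$ of the minimum.

**Acceptance.** Let $Y$ be the adopted point. An untested trial accepts $Y$ with no further communication.

In a tested trial, the leader broadcasts the integer $i$ nearest to $\|Y-u\|^2/(2\eta)+U'$. All nodes set $\ell=\eta(i-U')$. Node $m$ then computes and samples

$$\alpha_m=\tfrac12\|Y-v^m\|^2-\ell,\qquad N_m\sim\operatorname{Poisson}\big(|\alpha_m|/(M\eta)\big).$$

If $N_m>0$, it broadcasts $N_m$ and the sign of $\alpha_m$. The proposal is accepted if

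$$U\le(1-3\Lambda\eta)P,\qquad\text{where } P=\prod_m(1-\eta\operatorname{sign}\alpha_m)^{N_m}.$$

**All nodes adopt $W(u)$.** Apply Lemma 3(b) with $r=r_k$ to the pairs $(u_k^m,u)$ and $(u_k^m,u_k^1)$, for all $k$ and $m$. Except with probability $O(M\Lambda e^{-\Lambda})$, the following three statements hold.

- If $\operatorname{gap}(u_k^m)>\Lambda r_k$, then $W(u_k^m)=W(u)$. So every node that stops is correct.
- If $\operatorname{gap}(u_k^1)>2\Lambda r_k$, then $\operatorname{gap}(u_k^m)>\Lambda r_k$. So no node goes further than the leader, and a node waits only when the leader does broadcast.
- The $u_K^m$-score of $W(u)$ is within $\Lambda\eta\le1$ of the minimum. So $W(u)$ is on the list of every waiting node.

By Lemma 3(a), another point on a given list has the same label with probability at most $e\cdot2^{-2\Lambda}\le e^{-\Lambda}$.

**The accepted point has the right law.** Consider the trial with $Y=W(u)\sim\mathcal N(u)$. The rounding error $\upsilon=\ell-\frac12\|Y-u\|^2$ is uniform on $[-\eta/2,\eta/2]$ and independent of $Y$. The generating function of the Poisson law gives

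$$\mathbb E[P\mid Y,\upsilon]=\exp\Big(-\frac1M\sum_m\alpha_m\Big)=\text{const}\cdot e^{\upsilon}\exp\Big(\tfrac12\|Y-u\|^2-\tfrac12\|Y-\bar v\|^2\Big).$$

So the law of $Y$, weighted by $(1-3\Lambda\eta)P$, is exactly proportional to $\mathcal N(\bar v)$. The actual acceptance probability is this weight clipped to $[1-6\Lambda\eta,1]$. Put $N=\sum_mN_m$. If $N\le3\Lambda$, then $1-3\Lambda\eta\le P\le(1-3\Lambda\eta)^{-1}$, and clipping has no effect.

To bound the remaining case, write
$$\alpha_m=-\langle Y-u,v^m-u\rangle+\tfrac12\|v^m-u\|^2-\upsilon .$$
By (5), $\frac1M\sum_m\|v^m-u\|^2\le4\eta^2$. So, for each $\upsilon$, the variable $H=\frac1M\sum_m|\alpha_m|$ is a $2\eta$-Lipschitz function of $Y$ with mean at most $3\eta$. It follows that $\Pr(H>\Lambda\eta)\le e^{-\Lambda}$ and $\mathbb EP^2\le\mathbb Ee^{3H}\le2$.

Given $Y$ and $\upsilon$, the count $N$ is Poisson with mean $H/\eta$. So (10) gives $\Pr(N>3\Lambda)\le2e^{-\Lambda}$. By Cauchy–Schwarz, clipping changes the weighted law by total mass at most
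$$\mathbb E[(1+P)\mathbf 1\{N>3\Lambda\}]=O(e^{-\Lambda/2}).$$
Each trial accepts with probability at least $1/2$. Hence the accepted point is within $O(e^{-\Lambda/2})$ of $\mathcal N(\bar v)$ in total variation, and the expected number of trials is at most two.

We also count the following as failures: $N>3\Lambda$, $|i|>e^{3\Lambda}$, or more than $\Lambda$ trials. The total failure probability is still at most $e^{-\Lambda/3}$. This proves property 1.

**Messages and lookups.** By Lemma 3(a), the leader sends a label with probability at most $2\Lambda\eta$ per trial. A test occurs with probability $6\Lambda\eta$ and uses at most $1+3\Lambda$ messages. This proves property 2.

A second trial occurs only after a test, when everything has already been looked up. In an untested first trial, the leader reaches stage $k\ge1$ only if $\operatorname{gap}(u_{k-1}^1)\le2\Lambda r_{k-1}\le4\Lambda r_k$. By Lemma 3(a), this proves property 3. ∎

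## E Proof of Theorem 1

Intervals that are not right halves need only shared randomness. Fix a right half $I$ of level $j$. From (2),

$$s_j^2\ge\frac{B^2}{d\Lambda^2},\qquad\frac{\Gamma_j^2\,2^j\sigma^2}{s_j^2}\le9\Lambda^2\theta_j\frac Tn. \tag{15}$$

One fresh query at each $x_i$, $i\in I^-$, gives an unbiased estimate of $w_I$ whose variance is at most the last expression in (15). Put $T_j=2^jT/n$, and recall that $T/n\ge\Lambda^3$. By Lemma 4(a), an estimate of accuracy $r$ costs a fixed number of queries,

$$Q_j(r)=O\big(T_j(\Lambda^{-2}+\Lambda^3\theta_j/r^2)\big). \tag{16}$$

We reserve separate seeds for every estimate. Each estimate is therefore defined whether or not it is ever computed.

Level $j$ has $n/2^j=Md/\theta_j$ intervals, and their values $T_j$ sum to $T$. There are at most $\Lambda$ levels that contain right halves.

**Protocol for short intervals.** Let $\eta_j=\Lambda^8\theta_j<\Lambda^{-5}$. Define $u_k^m$ by Lemma 4(a) with accuracy $r_k$, and $v^m$ by Lemma 4(b) with $\eta=\eta_j$. The nodes obtain $Y_I$ by one call of Draw with $\eta=\eta_j$. A vector is computed when it is first looked up. Since $\eta_j\ge1/n$, we have $K\le\Lambda$.

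In the ideal run we take $e_I=(\frac1M\sum_mv^m-w_I)\mathbf 1_{\mathcal A}$, with $\mathcal A$ as in Lemma 4(b).

**Protocol for long intervals.** Node $m$ sets $v^m=-\frac{\Gamma_j}{s_j}\sum_{i\in I^-}g_i^m$. The average of these vectors is $\bar v_I$ in (3). Martingale differences are orthogonal and $b\ge T/(4n)$, so (15) gives $\mathbb E\|v^m-w_I\|^2\le36\Lambda^2\theta_j$. Node $m$ also computes an estimate $u^m$ of accuracy $\rho_j=(\Lambda^5\theta_j)^{1/2}$.

When the leader is ready, it sends a signal. Node $m$ then samples $N_m'\sim\operatorname{Poisson}(\|v^m-u^m\|^2/M)$ and broadcasts it if it is positive. Let $N'=\sum_mN_m'$. By the Poisson lower tail, except with probability $e^{-\Lambda}$,
$$\frac1M\sum_m\|v^m-u^m\|^2\le2N'+8\Lambda .$$
All nodes set

$$q=\big\lceil\Lambda^4(4N'+16\Lambda+2\rho_j^2)\big\rceil .$$

If the $u^m$ are accurate and the bound above holds, then the vectors $u^m/\sqrt q$ and $v^m/\sqrt q$ satisfy (5) with $w=w_I/\sqrt q$, $\eta=\Lambda^{-2}$ and $K=0$. The nodes call Draw $q$ times on these vectors, which needs no further queries. They set $Y_I$ to the sum of the outputs divided by $\sqrt q$. For exact draws, $Y_I\sim\mathcal N(\bar v_I)$.

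On the event that the $u^m$ are accurate, the expectation of $q$ is $O(\Lambda^5+\Lambda^9\theta_j)$. So the expected number of calls over all long intervals is

$$\sum_{j\ge j_0}\frac{Md}{\theta_j}\,O(\Lambda^5+\Lambda^9\theta_j)=O(Md\Lambda^{18}). \tag{17}$$

**Coupling with the ideal run.** Proceed interval by interval. Condition on all seeds, on the past, and on $N'$ if the interval is long. Whenever (5) holds, Lemma 2 couples the output with $\bar v_I+\zeta_I$, where $\zeta_I$ has conditional law $\mathcal N(0)$. After a failure, continue the ideal run with fresh Gaussians. The $\zeta_I$ are then independent of each other and of the seeds, and the protocol agrees with the ideal run up to the first failure.

The estimates and the counts $N'$ fail with total probability $O(nM\Lambda e^{-\Lambda})$. By (17), the calls of Draw fail with total probability $O((n+Md\Lambda^{18})e^{-\Lambda/3})$. We also count it as a failure if more than $e^{\Lambda}$ calls are scheduled, which Markov's inequality bounds by the same quantity. For large $C_0$, these probabilities sum to at most $\delta/2$.

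**Time.** Before a failure, each computation made by any node is also made by the leader, at the same point of the program and with the same number of queries. A node waits only for the leader's messages. So no node is ever behind the leader, and every node can answer the leader at once. The running time is therefore the leader's number of queries.

The gradients $g_t^1$ use $nb\le T/2$ queries. Each long interval uses $Q_j(\rho_j)=O(T_j\Lambda^{-2})$ queries, for a total of $O(T/\Lambda)\le T/4$.

On a short interval, looking up everything costs
$$Q_j^{\rm all}=O\big(T_j(\Lambda^{-1}+\Lambda^5\theta_j/\eta_j^2)\big).$$
By property 3 of Lemma 2, the leader's conditional expected cost is at most

$$Q_j(r_0)+\sum_{k=1}^K4\Lambda r_kQ_j(r_k)+6\Lambda\eta_jQ_j^{\rm all}=O\Big(T_j\Big(\Lambda^{-2}+\Lambda^7\theta_j+\frac{\Lambda^6\theta_j}{\eta_j}\Big)\Big)=O(T_j\Lambda^{-2}).$$

Here we used $\sum_kr_k\le3\Lambda^{-2}$ and $\sum_k1/r_k\le3/\eta_j$. These conditional expectations sum to $O(T/\Lambda)$.

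Moreover $T_j\le T\theta_j$, so $Q_j^{\rm all}=O(T\Lambda^{-11})\le T/\Lambda^2$. Apply (10) to the costs measured in units of $T/\Lambda^2$. The short intervals use more than $T/4$ queries with probability at most $\exp(O(\Lambda)-\Lambda^2/4)\le\delta/2$.

Let $\mathcal G$ be the event that there is no failure and that the short intervals use at most $T/4$ queries. Then $\Pr(\mathcal G)\ge1-\delta$, and on $\mathcal G$ the protocol ends within $T$ steps.

**Bits.** Each message is tagged with its interval, call and trial. On $\mathcal G$, a message together with its tags, sender and time step has $O(\Lambda)$ bits.

The long intervals use $O(Md\Lambda^{18})$ messages in expectation. This follows from (17) and property 2, since the signal and the nonzero counts number at most $1+N'\le q$. The short intervals use
$$\sum_{j<j_0}\frac{Md}{\theta_j}\,O(\Lambda^2\eta_j)=O(Md\Lambda^{11})$$
messages in expectation. So the cost is $O(Md\Lambda^{19})$.

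**Error.** By Lemma 4(b),

$$\tau\sum_I\mathbb E\|e_I\|^2\le\tau\sum_{j<j_0}\frac{Md}{\theta_j}\cdot\frac{5\eta_j^2}{\Lambda^2M}=5\tau d\Lambda^{14}\sum_{j<j_0}\theta_j\le10\tau d\Lambda=\frac{10B^2}\gamma .$$

By (2), $\gamma n\sigma^2/(Mb)\le4B^2/\gamma$. Since $F\ge0$ and $\hat x$ is the ideal output on $\mathcal G$, Lemma 1 gives

$$\mathbb E[F(\hat x)\mathbf 1_{\mathcal G}]\le\frac{\|x_*\|^2+31B^2}{\gamma n}\le\big(\|x_*\|^2+31B^2\big)\Big(\frac{6L\Lambda^3}T+\frac\sigma{B\sqrt{MT}}\Big).$$

This is (6). ∎

## F Proof of Corollary 1

For $i=0,1,\dots$, put $B_i=2^{-i}B$. Stage $i$ starts from the previous output and runs the protocol of Theorem 1 with parameter $B_i$, confidence $1-\delta/T$ and horizon

$$T^{(i)}=\Big\lceil C_1\Big(\kappa\Lambda^3+\frac{\sigma^2}{\mu^2MB_i^2}\Big)\Big\rceil .$$

We run $S$ stages, where $S\le\lceil\log_2T\rceil$ is the largest number that fits into $T$ steps. The logarithmic factor of each stage is at most $2\Lambda$.

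The error in (6) is affine in the squared initial distance, and the cost and confidence do not depend on that distance. Strong convexity gives $\|x-x_*\|^2\le2F(x)/\mu$. So, for large $C_1$, induction shows that the expected squared distance after $i$ stages, restricted to the intersection of their events $\mathcal G$, is at most $B_i^2$.

If $S=\lceil\log_2T\rceil$, then $B_S^2\le B^2/T^2$. Otherwise $\sum_{i\le S}T^{(i)}>T$. The terms involving $\kappa$ and the rounding contribute at most $T/2$ to this sum. The remaining terms form a geometric series, so $B_S^2\le3C_1\sigma^2/(\mu^2MT)$.

Summing the costs and the failure probabilities over the $S\le\min\{\Lambda,T\}$ stages completes the proof. ∎

## G Proof of Theorem 2

Let $\lambda=\min\{L,\sigma/(20B\sqrt{M_\beta T})\}$. For $\vartheta\in[-B/\sqrt d,B/\sqrt d]^d$, take

$$f(x)=\tfrac\lambda2\|x-\vartheta\|^2,\qquad g(x,\xi)=\lambda(x-\xi),$$

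where $\xi$ is Gaussian with mean $\vartheta$ and covariance $\frac{\sigma^2}{\lambda^2d}I_d$. Assumptions 1 and 2 hold.

Let $X_m$ be the $T$ seeds of node $m$, and let $R_m$ be their score with respect to $\vartheta$. Then $R_m$ is a centered Gaussian with covariance $\iota I_d$, where $\iota=\lambda^2dT/\sigma^2$.

Modify the protocol in two ways. Suppress any message that would take the total above $200\beta$ bits, and project the output onto the ball of radius $B$. By Markov's inequality, the event $\mathcal G$ holds and nothing is suppressed with probability at least $99/100$. So the modified output satisfies

$$\mathbb E\|\hat x-\vartheta\|^2\le\frac{2\varepsilon}\lambda+\frac{4B^2}{100}. \tag{18}$$

Fix all the randomness of the protocol. The transcript $\Pi$ has entropy at most $200\beta+1$. Each node acts only on its own seeds and the transcript so far. Hence the event $\{\Pi=\pi\}$ has the form $\{X_m\in A_m(\pi)\text{ for all }m\}$, and the $X_m$ are conditionally independent given $\Pi$.

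The output is a function of $(X_1,\Pi)$, whose score is $R_1+\sum_{m\ge2}\mathbb E[R_m\mid\Pi]$. These summands are orthogonal, by conditional independence and because $\mathbb E\langle R_m,R_{m'}\rangle=0$ for $m\ne m'$.

For any event $A$ and vector $h$, Jensen's inequality gives
$$\exp\langle h,\mathbb E[R_m\mid A]\rangle\le e^{\iota\|h\|^2/2}/\Pr(A).$$
Optimizing over $h$ yields $\|\mathbb E[R_m\mid A]\|^2\le2\iota\log(1/\Pr(A))$. Apply this with $A=\{X_m\in A_m(\pi)\}$, sum over $m$, and average over $\pi$. The Fisher information of $(X_1,\Pi)$ then has trace at most $\iota(d+400\beta+2)$.

The trace is also at most $\iota Md$, which is its value for the full data. So it is at most $400\,\iota\,dM_\beta\le d^2/B^2$.

We now use the van Trees inequality [11] with the product cosine-squared prior on $[-a,a]^d$. It states that if the Fisher information has trace at most $\mathcal I$, then every estimator has Bayes squared error at least $d^2/(\mathcal I+\pi^2d/a^2)$. With $a=B/\sqrt d$, this is at least $B^2/(1+\pi^2)\ge B^2/11$.

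Averaging over the randomness of the protocol and comparing with (18) gives $\varepsilon\ge\lambda B^2/40$, which is (8). ∎
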